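\documentclass[11pt]{amsart}
\usepackage{amssymb,latexsym,amsmath}

\newtheorem{prop}{Proposition}

\newcommand{\example}{\smallskip\noindent{\it Example: }}
\newcommand{\remarkr}{\smallskip\noindent{\it Remark: }}
\newcommand{\Problem}{\smallskip\noindent{\it Problem: }}
\newcommand{\claim}{\smallskip\noindent{\it Claim: }}
\newcommand{\Case}{\smallskip\noindent{\it Case: }}

\newcommand{\real}{\mathbb{R}}
\newcommand{\diag}{\operatorname{Diag}}
\newcommand{\Rank}{\operatorname{Rank}}

\begin{document}

\title[Rank and the Unique Local Minimum Property]
{Rank Conditions Are the Only \\
Scale Invariant Matrix Constraints with \\
the Unique Local Minimum Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Eckart-Young theorem, unique local minimum,
diagonal equivalence, two-piece property, structured matrices,
missing data, descent flow}

\subjclass[2020]{Primary: 15A03, 41A50;
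Secondary: 15A83, 65F55, 90C26}

\maketitle

\section*{Abstract}

Call a closed set of real $m$-by-$n$ matrices scalable if it is
unchanged when rows and columns are multiplied by nonzero numbers.
This paper solves the following problem.

\Problem Determine the scalable sets on which the Frobenius distance
from a generic matrix has only one local minimum.
\smallskip

The matrices of rank at most $k$ are the classical example. We prove
that every example is built from this one. After a change of sign in
some entries, such a set is defined by upper bounds on the ranks of
pairwise disjoint submatrices. No smoothness and no algebraic
structure is assumed. For every other scalable set there is an open
set of target matrices for which no descent flow, in any
parameterization, is globally convergent. As an application we
characterize, for every rank, the weighted low rank approximation
problems with missing data whose fitted values have a unique local
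minimum.

\section*{Table of Contents}

\begin{itemize}
\item Introduction
\item Setting Up the Connectedness Tests
\item Properties of the Circuits
\item Properties of the Blocks
\item Consequences and Examples
\item Appendix: Local Minima of the Distance Function
\item References
\end{itemize}

\section{Introduction}

Let $\Vert\cdot\Vert$ be the Frobenius norm on $\real^{m\times n}$.
A closed set $S$ of matrices and a target matrix $A$ determine the
function
$$
f_A:S\to\real,\qquad f_A(X):=(1/2)\Vert X-A\Vert^2 .
$$
When $S$ consists of the matrices of rank at most $k$, the global
minimum of $f_A$ is a truncated singular value decomposition of $A$
(Eckart and Young(1936)). For generic $A$ there is no other local
minimum. See Helmke and Shayman(1995) and Driessel(2007), who study
the critical points of $f_A$ together with a rank preserving flow.
Driessel calls this the {\bf unique local minimum property} and
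stresses how unusual it is. His other examples are convex sets,
circles, and the isospectral surfaces of Chu and Driessel(1990).

We ask how unusual the property is among matrix constraints. Rank is
invariant under the equivalences $X\mapsto GXH^{-1}$. We keep only the
diagonal part of this symmetry. A nonempty closed set
$S\subseteq\real^{m\times n}$ is {\bf scalable} if $GXH^{-1}\in S$
whenever $X\in S$ and $G$, $H$ are invertible {\it diagonal} matrices.
So membership in $S$ does not depend on the units or the sign
conventions used for the rows and columns.

This is a weak requirement. It holds, after taking closures, for
sparse matrices, sparse plus low rank matrices, diagonal plus low rank
matrices, quasiseparable and hierarchical matrices, entrywise products
of low rank matrices, and products of any number of factors with
prescribed zero patterns. It also holds for the observed parts of low
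rank matrices with missing entries. A scalable set need not be
algebraic. In the $2$ by $2$ case we can already confine
$x_{11}x_{22}/x_{12}x_{21}$ to a Cantor set.

\Problem {\bf Constraints with a unique local minimum.} Find all
scalable sets $S$ such that $f_A$ has a unique local minimum for a
dense set of matrices $A$.
\smallskip

A {\bf position} is a pair $(i,j)$, and a {\bf rectangle} is a set
$I\times J$ of positions. The sets $I$ and $J$ need not be intervals,
and two disjoint rectangles may share rows or share columns. We write
$X_B$ for the submatrix of $X$ on the rectangle $B$, and $\circ$ for
the entrywise product. A {\bf block rank set} is a set
$$
\{X\in\real^{m\times n}:\ \Rank\big((\varepsilon\circ X)_{B_l}\big)
\leq k_l\ \text{ for } l=1,\dots,t\},
$$
where $B_1,\dots,B_t$ are pairwise disjoint rectangles ($t\geq0$), the
$k_l$ are nonnegative integers, and $\varepsilon$ is a fixed matrix
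with entries $\pm1$. Here is the solution of the problem.

\begin{prop}\label{main}{\bf Main theorem.}
For a scalable set $S\subseteq\real^{m\times n}$ the following
statements are equivalent:
\begin{itemize}
\item[(i)] For a dense set of matrices $A$, the function $f_A$ has
exactly one local minimum on $S$.
\item[(ii)] The intersection of $S$ with every closed ball is
connected.
\item[(iii)] $S$ is a block rank set.
\item[(iv)] For every $A$, every local minimum of $f_A$ on $S$ is a
global minimum.
\end{itemize}
If these statements fail, then there is a nonempty open set of targets
$A$ with the following property. Some nonempty relatively open subset
of $S$ is a trap: along every continuous path in $S$ that starts there
and on which $f_A$ does not increase, $f_A$ stays bounded away from its
minimum value.
\end{prop}

(The empty set counts as connected.) The substance of the theorem is
that (ii) implies (iii). This is a converse of the Eckart-Young
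theorem. Its hypotheses mention no polynomials and no orthogonal
transformations, yet they force $S$ to be defined by minors. The last
assertion answers the question of globally convergent flows. For a
block rank set the approximation problem splits into independent
copies of the problem in Driessel(2007). For any other scalable set, no
choice of Riemannian metric, quasi-projection or factorization gives a
descent flow that finds the best approximation for almost all targets
and starting points.

Earlier work fixes a particular family of constraints. For weighted
low rank approximation, weights of rank one reduce to the unweighted
problem. Examples with several local minima for other weights appear
in Srebro and Jaakkola(2003), Gillis and Glineur(2011) and Rey(2013).
Kozhasov, Muniz, Qi and Sodomaco(2023) count the critical points of
rank one approximation as the inner product varies. Ge, Jin and
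Zheng(2017) and Ha, Liu and Barber(2018), among many others, exclude
spurious local minima when the data are close to low rank and the
measurements are nearly isometric.

The work closest to ours is Le, Riccietti and Gribonval(2023), on
products of two factors with prescribed zero patterns. They give
sufficient conditions for the absence of spurious minima and valleys,
the basic one being that the supports of the rank one terms are
pairwise disjoint or equal. They also give patterns for which spurious
valleys occur. Dao et al.(2022) use the same blockwise singular value
decomposition to project onto their Monarch matrices.
Proposition~\ref{main} shows that such a splitting into disjoint blocks
is {\it necessary}, for these families and for all other scalable sets.
We know of no earlier necessary and sufficient condition of this kind.

Condition (ii) is classical. In approximation theory it is called
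$B$-connectedness (see Vlasov(1973)), and it is one half of the
spherical two-piece property of Banchoff(1970). Its relation to local
minima is standard in those subjects.

{\it Contents summary:}
In ``Setting up the connectedness tests'' we show that (ii) makes $S$
linear in each row and in each column, and we prove a completion
property. In ``Properties of the circuits'' we study the sparsest
matrices outside $S$ and show that they fill disjoint rectangles. In
``Properties of the blocks'' we recover the determinants and finish the
proof. In ``Consequences and examples'' we treat missing data and some
structured matrices. The appendix contains the elementary implications.

Apart from linear algebra and point set topology, we use two classical
theorems. The first is due to Bunt and to Motzkin(1935): a nonempty
closed subset of a euclidean space is convex if every point of the
space has exactly one nearest point in it. The second is the
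fundamental theorem of projective geometry: a bijection between real
projective planes that takes collinear points to collinear points is
induced by a linear isomorphism (see Berger(1987), Section 5.4).

\section{Setting up the connectedness tests}

We call a set {\bf admissible} if it is scalable and satisfies (ii).
In Sections 2, 3 and 4, $S$ denotes an admissible set.

Since $S$ is closed, replacing a row or a column of a matrix in $S$ by
zero gives a matrix in $S$. Applying a scaling to (ii), we see that $S$
has connected intersection with every ellipsoid
\begin{equation}\label{ell}
\Big\{X:\ \sum_{i,j}\alpha_i\beta_j(x_{ij}-a_{ij})^2\leq\rho\Big\},
\qquad \alpha_i>0,\ \beta_j>0 .
\end{equation}
On a single row the weights $\alpha_i\beta_j$ are arbitrary. The same
is true on a row and a column with their common position removed. The
next proposition lets us use this freedom.

\begin{prop}\label{convex}{\bf Convexity.}
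Let $D\subseteq\real^N$ be closed. Suppose that $D$ has connected
intersection with every ellipsoid
$\{z:\sum w_i(z_i-a_i)^2\leq\rho\}$, where all $w_i>0$. Then $D$ is
convex.
\end{prop}

\begin{proof}
If $D$ is not convex, then by the Bunt-Motzkin theorem some point $a$
has more than one nearest point in $D$, say at distance $d$. Some
coordinate, say $z_1$, is not constant on the compact set of nearest
points. Let $s<t$ be its least and greatest values there. The
inequality
$$
\Vert z-a\Vert^2-d^2\leq(1/2)(z_1-s)(z_1-t)
$$
defines an ellipsoid of the stated form. It contains points of $D$
with $z_1=s$ and with $z_1=t$. It contains no point of $D$ with
$s<z_1<t$, since there the left side is nonnegative and the right side
is negative. So its intersection with $D$ is disconnected.
\end{proof}

Let $I\times J$ be a rectangle and let $Q$ be a matrix that vanishes
on it. We regard matrices on $I\times J$ as $m$ by $n$ matrices by
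filling in zeros. The corresponding {\bf slice} of $S$ is the closed
set
$$
T:=\{Y\in\real^{I\times J}:\ Q+Y\in S\}.
$$

\begin{prop}\label{slice}{\bf Slices.}
A slice of $S$ has connected intersection with every ellipsoid of the
form \eqref{ell} in $\real^{I\times J}$.
\end{prop}

\begin{proof}
Let the ellipsoid have center $A$. Extend its weights by
$\alpha_i=\nu$ for $i\notin I$ and $\beta_j=\nu$ for $j\notin J$, and
use the center $Q+A$. As $\nu\to\infty$, the resulting ellipsoids cut
from $S$ a decreasing family of compact connected sets. The
intersection of this family is connected, and it is the translate by
$Q$ of the set in question.
\end{proof}

A nonempty slice is scalable, and hence admissible, in each of the
following situations.
\begin{itemize}
\item {\bf Restricting} to $I\times J$. Here $Q=0$. The slice is also
the set of submatrices $X_{I\times J}$ with $X\in S$.
\item {\bf Fixing} a matrix $Q$ that vanishes on all rows in $I$ and on
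all columns in $J$.
\item {\bf Freezing} the row of a position $g$. Here $I\times J$ omits
only that row, and $Q$ has a one at $g$ and zeros elsewhere. The effect
of a column scaling on $Q$ is undone by scaling the omitted row. We can
freeze the column of $g$ in the same way.
\end{itemize}

\begin{prop}\label{linear}{\bf Linearity.}
\begin{itemize}
\item[(a)] If all rows but one are given, then the values of the
remaining row that yield a matrix in $S$ form a linear subspace or the
empty set. The same holds for columns.
\item[(b)] Suppose that a set of square matrices has property (a) and
contains all singular matrices. If it contains one nonsingular matrix,
then it contains all matrices.
\end{itemize}
\end{prop}

\begin{proof}
(a) These values form a slice. It is convex by Propositions
\ref{slice} and \ref{convex}, and it is invariant under multiplication
by every real number.

(b) Take a row of a nonsingular matrix in the set. Its permitted values
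include the row itself and the span of the other rows, so all values
are permitted. Hence we stay in the set if we scale a row or add to it
a multiple of another row. These operations lead to every nonsingular
matrix.
\end{proof}

\begin{prop}\label{corner}{\bf Corner completion.}
Let $m,n\geq2$. Let $P$ be an $(m-1)$ by $(n-1)$ matrix, let $u$ be a
row and let $v$ be a column such that
$$
\begin{pmatrix}P&0\\u&0\end{pmatrix}\in S,\qquad
\begin{pmatrix}P&v\\0&0\end{pmatrix}\in S,\qquad
\begin{pmatrix}P&0\\0&1\end{pmatrix}\notin S .
$$
Then $\begin{pmatrix}P&v\\u&c\end{pmatrix}\in S$ for some real number
$c$.
\end{prop}

By permuting rows and columns, we can put the corner at any position.

\begin{proof}
Write $(P',u',v',c')$ for a matrix partitioned in this way.

\claim If $(P_\nu,u_\nu,v_\nu,c_\nu)\in S$, where $P_\nu\to P$ and the
$u_\nu$ and $v_\nu$ are bounded, then the $c_\nu$ are bounded.

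Otherwise $|c_\nu|\to\infty$ along a subsequence. Multiply the last row
by $|c_\nu|^{-1/2}$ and the last column by
$\operatorname{sign}(c_\nu)|c_\nu|^{-1/2}$. In the limit we get
$(P,0,0,1)\in S$, contrary to the hypoth.
\smallskip

Let $D$ be the set of pairs $(u',v')$ such that $(P,u',v',c')\in S$ for
some $c'$. By the claim, $D$ is closed. Take any $\rho\geq0$ and any
function
$$
q(u',v')=\sum_j\beta_j(u'_j-a_j)^2+\sum_i\alpha_i(v'_i-b_i)^2
$$
with positive weights. Let $K$ be the set of matrices in $S$ with
$P'=P$ and $q\leq\rho$. It is compact by the claim. Let $K_\nu$ be the
set of matrices in $S$ with
$$
\nu^2\sum_{i,j}\alpha_i\beta_j(P'-P)_{ij}^2+q(u',v')+\nu^{-2}(c')^2
\leq\rho+\nu^{-1}.
$$
This inequality has the form \eqref{ell}, with row weights
$(\nu\alpha_1,\dots,\nu\alpha_{m-1},\nu^{-1})$ and column weights
$(\nu\beta_1,\dots,\nu\beta_{n-1},\nu^{-1})$. So $K_\nu$ is connected.

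For large $\nu$ we have $K\subseteq K_\nu$. By the claim, any sequence
$X_\nu\in K_\nu$ with $\nu\to\infty$ is bounded, and its cluster points
lie in $K$. So two disjoint open sets that separate $K$ would separate
$K_\nu$ for large $\nu$. Thus $K$ is connected, and so is its image
$D\cap\{q\leq\rho\}$.

By Proposition~\ref{convex}, $D$ is convex. It contains $(2u,0)$ and
$(0,2v)$, so it contains $(u,v)$.
\end{proof}

\begin{prop}\label{quadric}{\bf Bilinear equations.}
Let $G$ be a square matrix whose two largest singular values are
different. Then some closed ball has disconnected intersection with the
set $\{(x,y):x^TGy=0\}$.
\end{prop}

\begin{proof}
In suitable orthonormal coordinates the equation is
$\sum\sigma_ix_iy_i=0$, where $\sigma_1=1$ and $0\leq\sigma_i<1$ for
$i>1$. Consider the squared distance from the point with $x_1=y_1=1$
and all other coordinates zero. Adding $2\sum\sigma_ix_iy_i$, we see
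that on our set it equals
$$
1+(x_1+y_1-1)^2+\sum_{i>1}(x_i^2+2\sigma_ix_iy_i+y_i^2).
$$
This is at most $1$ only if $x_i=y_i=0$ for $i>1$ and $x_1+y_1=1$. Then
$x_1y_1=0$. So the ball of radius $1$ meets the set in exactly two
points.
\end{proof}

\section{Properties of the circuits}

A {\bf matching} is a set of positions, no two in the same row or
column. A matching in an $r$ by $r$ rectangle is {\bf perfect} if it
has $r$ elements. For a set $M$ of positions, $[M]$ denotes the matrix
with ones on $M$ and zeros elsewhere. We write $M+e$ and $M-e$ for
adding and removing an element.

A matching $M$ is {\bf good} (for $S$) if $[M]\in S$, and {\bf bad}
otherwise. By scaling, $S$ contains every matrix supported on a good
matching, and no matrix whose support is a bad matching. Subsets of
good matchings are good.

\begin{prop}\label{bad}{\bf Bad matchings.}
If $X\notin S$, then the support of $X$ contains a bad matching.
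\end{prop}

\begin{proof}
Among the matrices outside $S$ that are supported in the support of
$X$, take one with minimal support. If it had two nonzero entries in a
row or a column, we could split that row or column into two parts with
smaller supports. Linearity would then put the matrix in $S$.
\end{proof}

\begin{prop}\label{two}{\bf The $2$ by $2$ case.}
Let $m=n=2$, and suppose that the diagonal is a minimal bad matching.
Then there is a sign $s=\pm1$ such that
$$
S=\Big\{\begin{pmatrix}a&b\\c&d\end{pmatrix}:\ ad=s\,bc\Big\}.
$$
\end{prop}

\begin{proof}
If $ad=0$ throughout $S$, then the ball of radius $1$ about the
identity meets $S$ exactly in $\diag(1,0)$ and $\diag(0,1)$. So some
$X\in S$ has $ad\neq0$.

Suppose that $b=0$ in this matrix. Replacing the second column by zero
leaves the first row unchanged, so linearity in the second row gives
$\diag(a,d)\in S$. This is false. Thus $b\neq0$, and likewise $c\neq0$.

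Let $s:=ad/bc$. The scalings of $X$ are dense in the quadric
$ad=s\,bc$, so $S$ contains this quadric. If we multiply the entry $b$
by $s$, linearity is preserved and the quadric becomes the set of
singular matrices. By Proposition~\ref{linear}(b), $S$ equals the
quadric. By Proposition~\ref{quadric}, $|s|=1$.
\end{proof}

\begin{prop}\label{circuit}{\bf Circuits.}
If one perfect matching of a square rectangle is a minimal bad
matching, then all of them are.
\end{prop}

\begin{proof}
Let $N+a+d$ be minimal bad, and let $b$ and $c$ be the other two
corners of the rectangle with opposite corners $a$ and $d$. Fix $[N]$
and apply Proposition~\ref{two} on this $2$ by $2$ rectangle. We find
that $N+b$ and $N+c$ are good and that $N+b+c$ is bad. So a minimal bad
subset of $N+b+c$ has the form $N'+b+c$. The same argument shows that
$N'+a+d$ is bad, and so $N'=N$. Such switches connect any two perfect
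matchings.
\end{proof}

We call an $r$ by $r$ rectangle of this kind a {\bf circuit of order
$r$}. All matchings in it with fewer than $r$ elements are good. A
circuit of order $1$ is a position where every matrix in $S$ vanishes,
and it meets no other circuit. A circuit of order $2$ has a sign, by
Proposition~\ref{two}.

\begin{prop}\label{small}{\bf Circuits of order two.}
\begin{itemize}
\item[(a)] If two of the $2$ by $2$ rectangles in a $2$ by $3$ (or $3$
by $2$) rectangle are circuits, then so is the third, and the product
of the three signs is $1$.
\item[(b)] If $\{e,g,h\}$ is a matching and both $\{e,g\}$ and
$\{e,h\}$ are minimal bad, then $\{g,h\}$ is minimal bad.
\end{itemize}
\end{prop}

\begin{proof}
(a) Restrict to the rectangle. Let the given circuits have the columns
$\{1,3\}$ and $\{2,3\}$, with signs $s_{13}$ and $s_{23}$. Every single
position is good, so $S$ contains each matrix with only one nonzero
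row. If $\{(1,1),(2,2)\}$ were good, corner completion would give
$$
\begin{pmatrix}1&0&1\\0&1&c\end{pmatrix}\in S .
$$
This violates the equation for the columns $\{2,3\}$. So the columns
$\{1,2\}$ form a circuit, with a sign $s_{12}$. Now corner completion
gives
$$
\begin{pmatrix}1&1&1\\1&s_{12}&c\end{pmatrix}\in S ,
$$
and hence $s_{13}=c=s_{12}s_{23}$.

(b) Restrict to a $3$ by $3$ rectangle with $e=(1,1)$, $g=(2,2)$ and
$h=(3,3)$. Let $A:=\diag(\sqrt2,1,1)$. If $X\in S$ and $x_{11}=1$, then
for $j=2,3$ we have $2|x_{jj}|=2|x_{1j}x_{j1}|\leq x_{1j}^2+x_{j1}^2$.
Therefore
$$
\Vert X-A\Vert^2\geq(\sqrt2-1)^2
+\sum_{j=2,3}\big((x_{jj}-1)^2+2|x_{jj}|\big)>2 .
$$
So the ball of radius $\sqrt2$ about $A$ contains no point of $S$ with
$x_{11}=1$. This ball contains $\diag(\sqrt2,0,0)$, which is in $S$,
and it contains $\diag(0,1,1)$. By connectedness, $\diag(0,1,1)$ is not
in $S$.
\end{proof}

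We say that $S$ has the {\bf exchange property} if the following
statement and its transpose hold.
\begin{quote}
Let $e=(i,j)$ and $e'=(i',j)$ be distinct positions in a common
circuit. Let $M$ be a matching that avoids the rows $i$, $i'$ and the
column $j$. Then $M+e$ is good if and only if $M+e'$ is good.
\end{quote}
A rectangle is {\bf uniform of order $r$} if it has at least $r$ rows
and at least $r$ columns and all its $r$ by $r$ subrectangles are
circuits. It then contains no other circuits. A {\bf block} is either a
circuit of order $1$ or a maximal uniform rectangle of order at least
$2$. The {\bf hull} of some positions is the smallest rectangle that
contains them.

\begin{prop}\label{blocks}{\bf Blocks.}
Suppose that $S$ has the exchange property. Then the blocks are
pairwise disjoint and every circuit lies in a block. In particular:
\begin{equation*}
\text{Two circuits that meet have the same order and a uniform hull.}
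\tag{*}
\end{equation*}
\end{prop}

\begin{proof}
A circuit is uniform, so it lies in a block. Let $B=I\times J$ be a
block of order $r\geq2$. We show that $B$ contains every circuit that
it meets. Otherwise, after transposing if necessary, there is a row
$i'\notin I$ such that $(i,j)$ and $(i',j)$ lie in a common circuit for
some $(i,j)\in B$. Call every such position $(i,j)$ of $B$
{\it linked}.

Suppose that a circuit $I_0\times J_0\subseteq B$ contains a linked
position $(i,j)$. Take a perfect matching $M+(i,j)$ of this circuit and
apply the exchange property to $M$ and its subsets. We find that
$M+(i',j)$ is minimal bad. So $(I_0-i+i')\times J_0$ is a circuit.

Varying $I_0$ and $J_0$, we see that all positions of $B$ outside row
$i$ are linked. Repeating the argument from one of these positions, we
see that all positions of $B$ are linked. But then $(I+i')\times J$ is
uniform, contrary to the maximality of $B$.

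If another block $B'$ meets $B$ at a position, then $B'$ is covered by
its circuits through that position. So $B'\subseteq B$, and hence
$B'=B$.
\end{proof}

\begin{prop}\label{exchange}{\bf Exchange.}
Every admissible set has the exchange property.
\end{prop}

\begin{proof}
We use induction on $m+n$. There is nothing to prove if $m=1$ or $n=1$.
By the induction hypothesis, the exchange property and (*) hold for
every admissible set of smaller matrices. By restriction, (*) also
holds for two circuits of $S$ whose hull is not the whole matrix.

We record how freezing affects matchings. Let $T$ be obtained by
freezing the row or the column of a good position $g$. A matching $N$
is good for $T$ exactly when $[N+g]\in S$. If $N$ is bad for $S$, then
it is bad for $T$. If $N$ is bad for $T$, then $N+g$ contains a
matching that is bad for $S$, by Proposition~\ref{bad}. If $g$ lies in
a circuit of $S$, then deleting the row and the column of $g$ from this
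circuit leaves a circuit of $T$.

Suppose that the exchange property fails for $S$. By symmetry we may
assume that $e=(i,j)$ and $e'=(i',j)$ lie in a circuit
$C'=I'\times J'$ of order $r\geq2$, that $M+e$ is bad, and that $M+e'$
is good. Since $M$ is good, we can shrink $M$ until $M+e$ is minimal
bad. Let $C$ be the circuit of $M+e$. The position $e$ is good, so $M$
is not empty. Choose a perfect matching $N$ of $C'$ that contains $e'$.

\claim No circuit contains $e$, $e'$ and an element $g$ of $M$.

Otherwise we freeze the row of $g$. Then $e$ and $e'$ lie in a common
circuit of the smaller set, and $M-g$ violates its exchange property.

\claim The matching $M$ has only one element.

Let $g\in M$. By the first claim, the row or the column of $g$ misses
$C'$. Freeze such a row or column to get $T$. For $T$, the matching
$M-g+e$ is bad and $M-g+e'$ is good. So $C'$ is not a circuit of $T$.
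Hence $N$ is bad for $T$ but is not minimal bad. It follows that $S$
has a minimal bad matching
$$
N_0+g,\qquad \emptyset\neq N_0\subsetneq N .
$$
Let $D$ be its circuit. Then $D$ meets $C'$, and their hull is the hull
of $C'$ and $g$.

Suppose that this hull is not the whole matrix. Then it is uniform of
order $r$. If $r\geq3$, this contradicts the first claim. If $r=2$, it
makes $\{g,e'\}$ bad, although $M+e'$ is good. So the hull is the whole
matrix. Thus the only row that can miss $C'$ is the row of $g$, and the
only column that can miss $C'$ is the column of $g$. Every element of
$M$ lies in a row or a column that misses $C'$. Since $M$ is a
matching, $M=\{g\}$.

\claim No circuit of order $2$ meets $C'$ in exactly two positions,
unless $r=2$.

Suppose that $r\geq3$. By transposition we may take the circuit to be
$C_1=\{p,p_1\}\times\{q,q_1\}$, where $p\in I'$, $p_1\notin I'$ and
$q,q_1\in J'$. Choose distinct rows $p_0,p_2\in I'-p$. Freeze the row
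of $(p_0,q_1)$ to get $T$. Then $(I'-p_0)\times(J'-q_1)$ is a circuit
of $T$ of order at least $2$, and it contains $(p,q)$.

The position $(p_1,q_1)$ is good for $T$, because it is good for $S$
and lies in the column of the frozen position. So $C_1$ is also a
circuit of $T$. By (*), the hull of these two circuits is uniform of
order $2$ for $T$. Hence $\{(p,q),(p_2,q_1)\}$ is bad for $T$. But the
positions $(p,q)$, $(p_2,q_1)$, $(p_0,q_1)$ lie in two columns of $C'$,
so they contain no matching that is bad for $S$. This proves the claim.
\smallskip

Now write $g=(i_1,j_1)$, so that $C=\{i,i_1\}\times\{j,j_1\}$. We show
that $\{i',i_1\}\times\{j,j_1\}$ is a circuit. This contradicts the
assumption that $\{g,e'\}$ is good.

\Case $i_1\in I'$ or $j_1\in J'$.

Since $g\notin C'$, the circuit $C$ meets $C'$ in exactly two
positions. So $r=2$. Then $I'=\{i,i'\}$ does not contain $i_1$, and
therefore $J'=\{j,j_1\}$. Proposition~\ref{small}(a) gives the required
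circuit.

\Case $i_1\notin I'$ and $j_1\notin J'$.

The circuits $C$ and $D$ meet at $g$. If their hull were the whole
matrix, then $N_0$ would meet row $i'$, so it would contain $e'$. It
would also meet every column in $J'-j$. This is impossible, because
$N_0\neq N$. So (*) applies. We get $N_0=\{h\}$ for some position $h$,
and the hull of $C$ and $h$ is uniform of order $2$.

We have $h\neq e'$, since $\{g,e'\}$ is good. So $h$ lies in a column
$j'\in J'-j$, and $\{i,i_1\}\times\{j,j'\}$ is a circuit. By the third
claim $r=2$, and so $C'=\{i,i'\}\times\{j,j'\}$. By
Proposition~\ref{small}(a), $\{i',i_1\}\times\{j,j'\}$ is a circuit. By
Proposition~\ref{small}(b), applied to $e$, $g$ and $(i',j')$, the
rectangle $\{i',i_1\}\times\{j',j_1\}$ is a circuit. One more use of
Proposition~\ref{small}(a) gives the required circuit.
\end{proof}

\section{Properties of the blocks}

We now know which matrices supported on matchings belong to $S$. A
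matching is bad exactly when it has at least $r$ elements in some block
of order $r$. In this section we determine the rest of $S$.

Let $B$ be a block of order $r\geq2$. By Proposition~\ref{bad}, a
matrix supported in $B$ belongs to $S$ if its support contains no
matching of size $r$. Let $R\subseteq B$ be a $2$ by $2$ rectangle. Let
$N\subseteq B$ be a matching of size $r-2$ that avoids the rows and
columns of $R$. We fix $[N]$ and apply Proposition~\ref{two}. This
gives a sign $s(R,N)$ such that, for a matrix
$Y=\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$ on $R$,
\begin{equation}\label{sign}
[N]+Y\in S\quad\Longleftrightarrow\quad ad=s(R,N)\,bc .
\end{equation}
The next proposition is the step that separates the determinant from
other multilinear functions, such as the permanent.

\begin{prop}\label{signs}{\bf Signs.}
There are signs $\varepsilon_e$, for $e\in B$, such that
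$s(R,N)=\prod_{e\in R}\varepsilon_e$ for all $R$ and $N$.
\end{prop}

\begin{proof}
Let $Y_d$ denote the matrix
$\left(\begin{smallmatrix}1&1\\1&d\end{smallmatrix}\right)$ on $R$.

\claim The sign $s(R,N)$ does not depend on $N$.

First let $N$ and $N'$ be perfect matchings of the same square. Fix
$Y_s$, where $s:=s(R,N)$, and take the slice on this square. For this
admissible set, $N$ is good and so are all smaller matchings. By
Proposition~\ref{circuit}, $N'$ is good too. So $s(R,N')=s$.

Next let $N'$ come from $N$ by moving one element along its row to an
unused column. The set $N\cup N'$ occupies only $r-2$ rows. We apply
corner completion to $[N\cup N']+Y_d$, with the corner at the entry
$d$. If the row or the column of the corner is replaced by zero, no
matching of size $r$ remains, so the first two hypotheses hold. The
third holds because $N$ together with the diagonal of $R$ is bad.
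Hence $[N\cup N']+Y_d\in S$ for some $d$. Replacing either the old or
the new column by zero, we get $s(R,N')=d=s(R,N)$.

A move along a column is treated in the same way. These three kinds of
steps connect any two choices of $N$. From now on we write $s(R)$.

\claim In each $2$ by $3$ or $3$ by $2$ subrectangle of $B$, the
product of the three signs is $1$.

For $r=2$ this is Proposition~\ref{small}(a). Let $r\geq3$. By
transposition we need only treat a $2$ by $3$ rectangle. Add a third
row of $B$ to it, and fix a matching of size $r-3$ in the remaining
rows and columns of $B$. We get an admissible set $T$ of $3$ by $3$
matrices. The whole square is a circuit of $T$, and $T$ has the same
signs as $S$. Call the rows $x$, $y$, $w$, where $x$ is the added row.
Let $s_{12}$, $s_{13}$, $s_{23}$ be the signs for the rows $y$ and $w$.
Suppose that their product is $-1$.

If any two rows are given, the permitted values of the third form a
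subspace of dimension at least $2$. To see this, put a corner in the
third row, and let $P$ be the complementary $2$ by $2$ submatrix. By
\eqref{sign}, the hypotheses of corner completion hold for every $u$,
provided that $P$ lies outside a quadric. So the assertion holds for a
dense set of pairs of rows. It extends to all pairs because $T$ is
closed and the set of planes in $\real^3$ is compact.

Set $w=(1,1,1)$. Let $Z\subseteq\real^3\times\real^3$ be the resulting
slice, and let $L(x):=\{y:(x,y)\in Z\}$. Let $\delta_1,\delta_2,
\delta_3$ be the unit vectors. Suppose that $x=\delta_j$. Replacing the
one in row $x$ by zero gives a matrix with a zero row, and such a
matrix lies in $T$. By linearity in column $j$, we may therefore clear
the other two entries of that column without affecting membership in
$T$. Then \eqref{sign} applies. The same argument works for
$y=\delta_j$. For $\{j,k,l\}=\{1,2,3\}$ we get
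\begin{equation}\label{frame}
(\delta_j,y)\in Z\iff y_k=s_{kl}\,y_l,\qquad
(x,\delta_j)\in Z\iff x_k=s'_{kl}\,x_l,
\end{equation}
where the $s'_{kl}$ are the signs for the rows $x$ and $w$. Since
$s_{12}s_{13}s_{23}=-1$, the three planes $L(\delta_j)$ meet only at
$0$.

We check that $L$ is a collineation.
\begin{itemize}
\item For $x\neq0$, the space $L(x)$ is a plane. Say $x_3\neq0$. A
nonzero vector in $L(\delta_1)\cap L(\delta_2)$ cannot lie in $L(x)$,
since by linearity it would then lie in $L(\delta_3)$.
\item Every plane occurs. Given $y$ and $y'$, the two spaces
$\{x:(x,y)\in Z\}$ and $\{x:(x,y')\in Z\}$ have dimension at least $2$.
So they share a nonzero vector.
\item Independent vectors $x$, $x'$ give different planes. Otherwise
$L$ is constant on the nonzero vectors of their span. But for every $y$
the space $\{x'':(x'',y)\in Z\}$ contains such a vector. Then
$L(x)=\real^3$, which is false.
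\item If $x''$ is in the span of $x$ and $x'$, then $L(x'')$ contains
$L(x)\cap L(x')$.
\end{itemize}
So $L$ is a bijection from the projective plane to its dual that
preserves collinearity. By the fundamental theorem of projective
geometry, $Z=\{(x,y):x^TGy=0\}$ for a nonsingular matrix $G$.

By \eqref{frame}, the diagonal of $G$ is zero and its six other entries
have the same absolute value, which we take to be $1$. Then $G^TG$ has
diagonal entries $2$ and off-diagonal entries $\pm1$. After conjugation
by a diagonal sign matrix, the off-diagonal entries are all equal. So
the eigenvalues of $G^TG$ are $4,1,1$ or $3,3,0$. Since $G$ is
nonsingular, they are $4,1,1$. Now Proposition~\ref{quadric}
contradicts Proposition~\ref{slice}. This proves the claim.
\smallskip

Choose $(i_0,j_0)\in B$. Let $\varepsilon$ be $1$ on row $i_0$ and on
column $j_0$. Elsewhere let
$\varepsilon_{ij}:=s(\{i_0,i\}\times\{j_0,j\})$. The second claim gives
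$s(\{i,i'\}\times\{j_0,j\})=\varepsilon_{ij}\varepsilon_{i'j}$. Using
it once more gives the formula for every $R$.
\end{proof}

The blocks are disjoint, so these signs fit together into one matrix
$\varepsilon$, with $\varepsilon_{ij}=1$ at all remaining positions.
The map $X\mapsto\varepsilon\circ X$ is an isometry that commutes with
scalings and does not change the good matchings. We replace $S$ by
$\varepsilon\circ S$. For the rest of this section, all signs $s(R)$
equal $1$.

\begin{prop}\label{det}{\bf Determinants.}
The restriction $T$ of $S$ to a circuit is the set of singular
matrices.
\end{prop}

\begin{proof}
This is clear if the order $r$ is $1$. Let $r\geq2$. We first show that
$T$ contains every matrix with two equal rows. By linearity we may
assume that the other $r-2$ rows are unit vectors. If two of these
coincide, then the support contains no perfect matching and we are
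done.

Otherwise their ones form a matching $N$. Write each column that meets
$N$ as the sum of its entry on $N$ and the rest, and expand by
linearity in these columns. All terms but one have a zero row, so they
lie in $T$. The remaining term is $[N]+Y$, where $Y$ is a $2$ by $2$
matrix with equal rows. It lies in $T$ by \eqref{sign}.

In a singular matrix some row is a linear combination of the others. So
by linearity $T$ contains all singular matrices. It does not contain
the identity. By Proposition~\ref{linear}(b), it contains no
nonsingular matrix.
\end{proof}

\begin{prop}\label{equal}{\bf There are no further constraints.}
Let $B_1,\dots,B_t$ be the blocks, with orders $k_1+1,\dots,k_t+1$.
Then $S$ equals
$$
\widehat S:=\{X:\ \Rank(X_{B_l})\leq k_l\ \text{ for } l=1,\dots,t\}.
$$
\end{prop}

\begin{proof}
Proposition~\ref{det} gives $S\subseteq\widehat S$. Suppose that
$X\in\widehat S$ is not in $S$, and choose such a matrix with minimal
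support.

\Case Some $X_{B_l}$ has rank $k_l$, more than $k_l$ nonzero rows, and
more than $k_l$ nonzero columns.

Choose a nonsingular $k_l$ by $k_l$ submatrix of $X_{B_l}$. Choose a
nonzero row $i$ and a nonzero column $j$ of $X_{B_l}$ that miss this
submatrix. We apply corner completion to $X$ at $(i,j)$. Replacing row
$i$ or column $j$ of $X$ by zero gives a matrix in $\widehat S$ with
smaller support, hence a matrix in $S$. The matrix in the third
hypothesis has rank $k_l+1$ on $B_l$, so it is not in $S$.

We get a matrix $X'\in S$ that agrees with $X$ except possibly at
$(i,j)$. Border the nonsingular submatrix with row $i$ and column $j$.
The resulting minor vanishes for both $X$ and $X'$, and this determines
the entry at $(i,j)$. So $X=X'\in S$, a contradiction.

\Case There is no such block.

Then each $X_{B_l}$ has rank less than $k_l$, or has at most $k_l$
nonzero rows, or has at most $k_l$ nonzero columns. So we stay in
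$\widehat S$ if we replace any entries of one row, or of one column, by
zero. If a row or column of $X$ had two nonzero entries, we could split
it, and minimality and linearity would give $X\in S$. So $X$ is
supported on a matching. This matching has at most $k_l$ elements in
each $B_l$, so it is good. Again $X\in S$, a contradiction.
\end{proof}

\begin{proof}[Proof of the main theorem]
Propositions \ref{blocks}, \ref{exchange}, \ref{signs} and \ref{equal}
show that (ii) implies (iii). Proposition~\ref{ey} in the appendix
shows that (iii) implies (iv). The targets with exactly one nearest
point in $S$ are dense (see the appendix), so (iv) implies (i).
Proposition~\ref{trap} shows that (i) implies (ii), and it gives the
assertion about traps.
\end{proof}

\section{Consequences and examples}

If the order of the rows and columns is also irrelevant, then we are
left with rank itself and one small exception.

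\begin{prop}{\bf A characterization of rank.}
Let $S$ be a scalable set that is invariant under permutations of the
rows and of the columns. Then $S$ satisfies (i) if and only if
$S=\{X:\Rank(X)\leq k\}$ for some $k\geq0$, or $m=n=2$ and
$S=\{X:x_{11}x_{22}+x_{12}x_{21}=0\}$.
\end{prop}

\begin{proof}
These are block rank sets. Conversely, let $S$ satisfy (i). If there is
no circuit, then $S$ is the whole space. If there is a circuit of order
$r$, then every $r$ by $r$ rectangle is one. For $r=1$ we get
$S=\{0\}$. For $r\geq2$ the whole matrix is a block, and by symmetry
all the signs $s(R)$ are equal. Unless $m=n=2$, the product of three of
them is $1$, so they all equal $1$. Now apply Proposition~\ref{equal},
or Proposition~\ref{two} if $m=n=2$.
\end{proof}

Next we turn to weights and missing data. Let $k\geq1$, let $W$ be a
matrix of nonnegative weights, and let $\Omega$ be its support.

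\Problem {\bf Weighted approximation with missing data.} Minimize
$\sum w_{ij}(x_{ij}-a_{ij})^2$ over the matrices $X$ of rank at most
$k$.
\smallskip

The infimum need not be attained. So we pass to the closed set of
weighted fitted values,
$$
S_W:=\text{the closure of }\{\sqrt W\circ X:\ \Rank(X)\leq k\},
$$
where the square root is taken entrywise. The problem is then to find
the point of $S_W$ nearest to $\sqrt W\circ A$. The set $S_W$ is
scalable.

\begin{prop}\label{missing}{\bf Missing data.}
The set $S_W$ satisfies (i) if and only if there are pairwise disjoint
rectangles $B_1,\dots,B_t\subseteq\Omega$ such that $W$ has rank one on
each of them and
$$
S_W=\{Y:\ Y=0\text{ outside }\Omega,\ \
\Rank(Y_{B_l})\leq k\ \text{ for } l=1,\dots,t\}.
$$
\end{prop}

\begin{proof}
A set of this form is a block rank set. Conversely, let $S_W$ satisfy
(i). Its circuits of order $1$ are the positions outside $\Omega$. So a
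block $B$ of order $r\geq2$ lies in $\Omega$. The restriction of $S_W$
to $B$ is obtained from the matrices of rank at most $k$ by entrywise
multiplication with $\sqrt W$. Hence $r=k+1$, and for
$R=\{i,i'\}\times\{j,j'\}\subseteq B$ the relation \eqref{sign} gives
$$
s(R)=\sqrt{\frac{w_{ij}\,w_{i'j'}}{w_{ij'}\,w_{i'j}}}.
$$
This sign is positive, so it equals $1$. Thus $W$ has rank one on $B$,
and Proposition~\ref{equal} applies with no change of signs.
\end{proof}

So the local minimum is generically unique only when the problem falls
apart into complete rectangles, each solved by one singular value
decomposition, and entries that are fitted exactly. For instance,
suppose that $\Omega$ contains no $(k+1)$ by $(k+1)$ rectangle. Then
either all data on $\Omega$ can be fitted with arbitrarily small error,
or there are traps for an open set of data. We do not decide which
patterns allow all data to be fitted. That is a question about matrix
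completion.

The statement (*) gives a quick test that needs no equations for $S$.

\example {\it One missing entry.} Let $m,n\geq k+2$, and let $w_{11}$
be the only weight that is zero. The rectangles
$$
\{1,\dots,k+1\}\times\{2,\dots,k+2\},\qquad
\{2,\dots,k+2\}\times\{1,\dots,k+1\}
$$
are circuits of $S_W$ of order $k+1$, and they meet. Their hull
contains the missing position, so it is not uniform. Thus a single
missing entry creates traps, whatever the other weights are.

\example {\it Rank structured matrices.} Hierarchical matrices with
rank bounds on disjoint off-diagonal blocks form a block rank set.
Overlapping blocks behave differently. Let $k\geq1$ and
$m=n\geq2k+3$. Let $S$ be a scalable set that contains every sum of a
diagonal matrix and a matrix of rank at most $k$. Suppose that, for
$X\in S$, every submatrix lying strictly below the diagonal has rank at
most $k$. The quasiseparable matrices of order $k$ form such a set, and
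so does the closure of the diagonal plus rank $k$ matrices. The
rectangles
\begin{gather*}
\{k+2,\dots,2k+2\}\times\{1,\dots,k+1\},\\
\{k+3,\dots,2k+3\}\times\{2,\dots,k+2\}
\end{gather*}
are circuits of order $k+1$, and they meet. Their hull contains the
diagonal position $(k+2,k+2)$. Every matching of size $k+1$ through
this position is good, so the hull is not uniform. Hence $S$ has traps.

\remarkr Traps cannot be removed by a change of variables. Let $\Phi$
be a continuous map from a parameter space onto a dense subset of $S$.
The preimage of a trap is a nonempty open set of parameters. No descent
path for $f_A\circ\Phi$ that starts in this set approaches the infimum.

\remarkr The sign changes in the definition of a scalable set are
needed for the theorem as stated. The nonnegative matrices are
invariant under positive scalings and form a convex set, so they
satisfy (i). We leave open the classification under positive scalings
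alone.

\section{Appendix: Local Minima of the Distance Function}

The facts in this appendix are standard. Let $S$ be a nonempty closed
set. If we move a target slightly toward one of its nearest points in
$S$, then that point becomes the only nearest point. So the targets
with exactly one nearest point are dense.

\begin{prop}\label{trap}{\bf Traps.}
Suppose that some closed ball has disconnected intersection with $S$.
Then $f_A$ has at least two local minima and a trap for all $A$ in a
nonempty open set.
\end{prop}

\begin{proof}
Let the ball have center $A_0$ and radius $\rho$. Its intersection with
$S$ is compact, so it is separated by open sets $U_1$ and $U_2$ with
disjoint closures. For some $\delta>0$, these sets cover all points of
$S$ within distance $\rho+2\delta$ of $A_0$.

Let $\Vert A-A_0\Vert<\delta$ and let
$L:=\{X\in S:\Vert X-A\Vert<\rho+\delta\}$. Then $L$ is the disjoint
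union of the nonempty relatively open sets $L\cap U_1$ and $L\cap U_2$.
Let $d_i(A)$ be the distance from $A$ to $S\cap\overline{U_i}$. This
distance is attained at a point of $L\cap U_i$, and that point is a
local minimum of $f_A$.

The condition $d_1(A)\neq d_2(A)$ is open, and it holds whenever $A$
has only one nearest point in $S$. Suppose that $d_1(A)<d_2(A)$. A
continuous path that starts in $L\cap U_2$, and on which $f_A$ does not
increase, stays in $L$ and hence in $U_2$. So $L\cap U_2$ is a trap.
\end{proof}

\begin{prop}\label{ey}{\bf Block rank sets.}
On a block rank set, every local minimum of $f_A$ is global.
\end{prop}

\begin{proof}
After an isometry, the set is an orthogonal product of a linear space
and sets of the form $\{X:\Rank(X)\leq k\}$. The function $f_A$ is a
sum over the factors. So we need only treat one such set, with
$k\geq1$.

Let $X$ be a local minimum and let $Z:=A-X$. We may assume that
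$Z\neq0$. Differentiating along the curves $G(t)XH(t)^{-1}$ gives
$ZX^T=0$ and $X^TZ=0$. So singular value decompositions of $X$ and $Z$
add up to one of $A$. Let $\tau\,u'v'^T$ be the largest term of $Z$.
The rank of $X$ is $k$, since otherwise we could decrease $f_A$ by
adding a small multiple of this term.

Let $\sigma\,uv^T$ be the smallest term of $X$, and replace it by
$$
\sigma\,(u\cos\theta+u'\sin\theta)(v\cos\theta+v'\sin\theta)^T .
$$
This changes $f_A$ by $\sigma(\sigma-\tau)\sin^2\theta$. Hence
$\sigma\geq\tau$. So $X$ consists of $k$ largest terms of $A$, and it
is a global minimum by the Eckart-Young theorem.
\end{proof}

\section{References}

\begin{itemize}

\item
Banchoff, T.F. (1970)
{\it The spherical two-piece property and tight surfaces in spheres},
J. Differential Geometry 4, 193-205.
\smallskip

\item
Berger, M. (1987)
{\it Geometry I},
Springer.
\smallskip

\item
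Chu, M.T. and Driessel, K.R. (1990)
{\it The projected gradient method for least squares matrix
approximations with spectral constraints},
SIAM J. Numer. Anal. 27, 1050-1060.
\smallskip

\item
Dao, T., et al. (2022)
{\it Monarch: Expressive structured matrices for efficient and accurate
training},
Proc. 39th International Conference on Machine Learning.
\smallskip

\item
Driessel, K.R. (2007)
{\it A globally convergent flow for computing the best low rank
approximation of a matrix},
arXiv:math/0702621.
\smallskip

\item
Eckart, C. and Young, G. (1936)
{\it The approximation of one matrix by another of lower rank},
Psychometrika 1, 211-218.
\smallskip

\item
Ge, R., Jin, C. and Zheng, Y. (2017)
{\it No spurious local minima in nonconvex low rank problems: A unified
geometric analysis},
arXiv:1704.00708.
\smallskip

\item
Gillis, N. and Glineur, F. (2011)
{\it Low-rank matrix approximation with weights or missing data is
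NP-hard},
SIAM J. Matrix Anal. Appl. 32, 1149-1165.
\smallskip

\item
Ha, W., Liu, H. and Barber, R.F. (2018)
{\it An equivalence between stationary points for rank constraints
versus low-rank factorizations},
arXiv:1812.00404.
\smallskip

\item
Helmke, U. and Shayman, M.A. (1995)
{\it Critical points of matrix least squares distance functions},
Lin. Alg. Appl. 215, 1-19.
\smallskip

\item
Kozhasov, K., Muniz, A., Qi, Y. and Sodomaco, L. (2023)
{\it On the minimal algebraic complexity of the rank-one approximation
problem for general inner products},
arXiv:2309.15105.
\smallskip

\item
Le, Q.-T., Riccietti, E. and Gribonval, R. (2023)
{\it Spurious valleys, NP-hardness, and tractability of sparse matrix
factorization with fixed support},
SIAM J. Matrix Anal. Appl. 44, 503-529.
\smallskip

\item
Motzkin, T. (1935)
{\it Sur quelques propri\'et\'es caract\'eristiques des ensembles
convexes},
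Atti Accad. Naz. Lincei Rend. (6) 21, 562-567.
\smallskip

\item
Rey, W. (2013)
{\it On weighted low-rank approximation},
arXiv:1302.0360.
\smallskip

\item
Srebro, N. and Jaakkola, T. (2003)
{\it Weighted low-rank approximations},
Proc. 20th International Conference on Machine Learning, 720-727.
\smallskip

\item
Vlasov, L.P. (1973)
{\it Approximative properties of sets in normed linear spaces},
Russian Math. Surveys 28(6), 1-66.

\end{itemize}

\end{document}
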